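\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbf C}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bI}{\mathbf I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\cN}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{On the identifiability of the switching matrix\\ of a near-critical quasi birth-death process with catastrophes}
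\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-type Ehrenfest process with catastrophes draws a new phase from an irreducible stochastic matrix $\bC$ whenever it leaves level zero. Its diffusion approximation retains only the invariant law of $\bC$. We determine how often the process must be sampled for the whole matrix to be recovered. The number of phases and the time horizon are fixed, and the top level $N$ tends to infinity. The birth and death parameters are known, have a positive limit and differ by $O(N^{-1/2})$. The catastrophe rate $\xi$ is known and at most $N^{1-\varepsilon_0}$ for some $\varepsilon_0>0$. We prove that $\bC$ can be consistently estimated from observations at mesh $\delta$ if and only if
\[
\delta\,e^{\xi\delta}=o\big((1+\xi)^{1/3}N^{-2/3}\big).
\]
For every mesh we also find, up to $o(1)$, the total variation distance between the samples produced by two matrices with the same invariant law. The critical mesh has order $N^{-2/3}$ for fixed $\xi$. Its largest possible order is $N^{-1/2}$, attained when $\xi$ has order $\sqrt N$.
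\end{abstract}

\section{Introduction}

Diffusion approximations replace a structured Markov chain by a process with fewer parameters. This raises the question of which observations can still detect the parameters that have been dropped.

The one-dimensional Ehrenfest model with catastrophes and its jump-diffusion limit are studied in \cite{Dharmaraja}. A multi-type version on a star graph is introduced in \cite{DiCrescenzo}. Di Nunno, Martinucci and Spina \cite{DMS} add catastrophes to it and treat it as a finite quasi birth-death (QBD) process. Each excursion from level zero takes place in one of $d$ phases, and the phases of successive excursions form a Markov chain with matrix $\bC$. A catastrophe erases the level but not the phase. In the diffusion approximation of \cite{DMS}, the matrix enters through a single vertex condition, which says that the densities at the origin are proportional to its invariant law $\vec\pi$. Thus visiting the phases in a fixed cyclic order and choosing them uniformly at random lead to the same limit.

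This loss of memory is typical of local perturbations of random walks. Extending the result of Harrison and Shepp \cite{HS}, Pavlyukevich and Pilipenko \cite{PP} prove, for a very general class of such perturbations, convergence to a Walsh Brownian motion in which only a vector of weights survives. Statistical work on these models has addressed the parameters that survive. The skewness is estimated from samples of the diffusion in \cite{LMT} and from the path of the skew random walk in \cite{Lejay}. Semipermeable barriers are recovered from a reflected Brownian motion in \cite{VWS}.

The work closest to our question concerns compound Poisson processes. Duval and Hoffmann \cite{DH} follow the information on the jump intensity across sampling scales, and Duval \cite{Duval} studies when the Gaussian approximation makes the jump mechanism unidentifiable. There the increments are independent and identically distributed. Here the unknown parameter acts at a single level, and the information depends on how often that level is visited. To our knowledge, the sampling rate needed to identify a switching rule at a vertex has not been studied.

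In this paper we find that rate for the model of \cite{DMS}. We work on a fixed time horizon, with known level parameters in the near-critical window (\ref{H}). This window contains the diffusive scaling of \cite{DMS} and also allows the catastrophe rate $\xi$ to grow as fast as $N^{1-\varepsilon_0}$. Theorem \ref{main} shows that samples at mesh $\delta$ are governed by the index
\begin{equation}\label{IN}
I_N=\frac{\sqrt{1+\xi}\;e^{-3\xi\delta/2}}{N\delta^{3/2}} .
\end{equation}
If $I_N\to\infty$, an explicit estimator recovers every irreducible $\bC$, periodic or not. If $I_N\to0$, no test can separate two matrices with the same invariant law. In between, the theorem gives the asymptotic error of the best test. For fixed $\xi$, the matrix can therefore be recovered even when almost $N^{1/3}$ jumps separate consecutive observations. More frequent catastrophes help until $\xi$ reaches the order $\sqrt N$, and hinder afterwards.

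The exponent $2/3$ has a simple informal explanation. Of the order of $\delta^{-1/2}$ sampling intervals meet level zero, and each typically hides about $\sqrt{N\delta}$ phase choices. With probability of order $(N\delta)^{-1/2}$ it hides only a few, and this biases the observed phase transition by an amount of the same order. The squared biases add up to $N^{-1}\delta^{-3/2}$.

The proof combines the classical Laplace transform treatment of a lattice defect (see, e.g., \cite{KG}) with contiguity and likelihood expansions \cite{vdV}. The appearance of a local time in high-frequency sums is familiar from \cite{Jacod,LMT}. The main new ingredient is an expansion of the transition probabilities, uniform in the catastrophe rate, which identifies the bias as a multiple of a matrix that, together with $\vec\pi$, determines $\bC$.

\section{The model}

Let $\mathbf X_t=(\cN(t),J(t))$ be the Markov chain on $\{0,\dots,N\}\times D$, $D=\{1,\dots,d\}$, started from $(0,l_0)$, with the following transitions, where $1\le k\le N$ and $l,j\in D$:
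\[
\begin{array}{llll}
(0,l)\to(1,j)&\text{at rate }\lambda Nc_{l,j},\qquad&(k,j)\to(k+1,j)&\text{at rate }\lambda(N-k),\\[1mm]
(k,j)\to(0,j)&\text{at rate }\xi,&(k,j)\to(k-1,j)&\text{at rate }\mu(N+k).
\end{array}
\]
The matrix $\bC=(c_{l,j})$ is stochastic and irreducible. A jump from level $0$ to level $1$ is called a \emph{switch}, whether or not the phase changes, and $K(t)$ is the number of switches up to time $t$. The law of the level process $\cN$, and hence of $K$, does not depend on $\bC$.

We fix $d\ge2$, $T>0$, $\alpha>0$ and $\varepsilon_0\in(0,1/3)$. The rates may depend on $N$, and we assume throughout that, as $N\to\infty$,
\begin{equation}\label{H}
\lambda\to\alpha/2,\qquad \lambda-\mu=O(N^{-1/2}),\qquad 0\le\xi\le N^{1-\varepsilon_0}.
\end{equation}
For a mesh $\delta=\delta_N\in(0,T]$ we observe the \emph{sample}
\[
(x_i,J_i):=\mathbf X_{i\delta},\qquad 0\le i\le n:=\lfloor T/\delta\rfloor .
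\]
Only $\bC$ is unknown, and it does not depend on $N$. We write $\PP^{\bC}$ for the law of the process on $[0,T]$, including its catastrophe times, and $P_N^{\bC}$ for the law of the sample. The total variation distance is $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. We set
\[
m=\lambda N\delta,\qquad u=\xi\delta,\qquad \bar u=\max(u,1).
\]

Let $\vec\pi=(\pi_1,\dots,\pi_d)$ be the invariant law of $\bC$, and let $\bPi$ be the matrix all of whose rows equal $\vec\pi$. The fundamental matrix $(\bI-\bC+\bPi)^{-1}$ exists for every irreducible $\bC$ \cite{KS}. The matrix $\bZ:=(\bI-\bC+\bPi)^{-1}-\bI$ satisfies
\begin{equation}\label{Z}
\bZ\one=0,\qquad \vec\pi\,\bZ=0,\qquad \bC=\bI+\bPi-(\bI+\bZ)^{-1}.
\end{equation}
Below, $\bC'$ is a second irreducible stochastic matrix with the same invariant law, and $\bZ'$ is its associated matrix.

Two auxiliary processes will be used. Under $\QQ^{\bC}$ the levels range over all nonnegative integers, and the birth and death rates are the constants $\lambda N$ and $\mu N$. Under $\QQ_0^{\bC}$ both rates equal $\lambda N$. Switches and catastrophes are unchanged.

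The propositions of Sections \ref{s3} and \ref{s4} are stated in the range
\begin{equation}\label{range}
\xi\ge\frac1N,\qquad \delta_0:=N^{-1+\varepsilon_0/2}\ \le\ \delta\ \le\ \delta_1:=\min\Big(N^{-1/3},\frac{2\log N}{\xi}\Big).
\end{equation}
This restriction is removed in Theorem \ref{main}. Put $\eta=N^{-\varepsilon_0/5}$ and $R=\lceil\sqrt m\log N\rceil/\sqrt m$. In the range (\ref{range}) we have $R\sim\log N$ and
\begin{equation}\label{small}
N^{-2}\le u\le2\log N,\qquad R^k\big(m^{-1/2}+\sqrt\delta\,\big)=o(\eta)\quad\text{for every }k.
\end{equation}
The constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, and the positive constants $c_0,c_1$, may depend on the fixed data and on $\bC,\bC'$. They never depend on $N,\delta,\xi$ or the space variables. We write $U_N\asymp_Pb_N$ if both $U_N/b_N$ and its inverse are tight.

\section{Transient regime}\label{s3}

This section describes one sampling step under $\QQ^{\bC}$. Starting from level $x$, let $p_k(x,y)$ be the probability that $K(\delta)=k$ and $\cN(\delta)=y$. Put $p_+=\sum_{k\ge1}p_k$ and $p=p_0+p_+$. The block of the transition matrix from level $x$ to level $y$ is
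\begin{equation}\label{block}
\sum_{k\ge0}p_k\bC^k=p_0\bI+p_+\bPi+\Delta^{\bC},\qquad \Delta^{\bC}(x,y):=\sum_{k\ge1}p_k(x,y)(\bC^k-\bPi).
\end{equation}

Let $g_s(a)=(4\pi s)^{-1/2}e^{-a^2/4s}$ and $g=g_1$. For $a,b,u\ge0$ define
\begin{align*}
A_0&=e^{-u}\big[g(a-b)-g(a+b)\big],& A_1&=2e^{-u}g(a+b)+2u\int_0^1e^{-us}g_s(b)\dd s,\\
B&=e^{-u}\Big[(a+b)g(a+b)+2u\int_b^{a+b}g(s)\dd s\Big],& B_*&=e^{-u}\big[g(a+b)+u\,g(b)\big].
\end{align*}
The functions $A_0$, $A_1$ and $B$ correspond to steps with no switch, at least one switch, and exactly one switch. The function $B_*$ controls errors. For $l,j\in D$ we set
\begin{equation}\label{kappa}
k_{lj}(a)=\int_0^\infty\frac{B^2\dd b}{\one_{l=j}A_0+\pi_jA_1},\qquad \kappa_{lj}(u)=\int_0^\infty e^{-\sqrt u\,a}k_{lj}(a)\dd a ,
\end{equation}
and for $d\times d$ matrices $H,H'$ we set
\begin{equation}\label{norm}
\langle H,H'\rangle_u=\sum_{l,j}\pi_l\,\kappa_{lj}(u)H_{lj}H'_{lj},\qquad \|H\|_u^2=\langle H,H\rangle_u .
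\end{equation}
Finally, let
\[
\mathcal E(a)=\begin{cases}e^{-a}+u,&u\le1,\\ \sqrt u\,\big(1+u\min(a,1)^2\big)e^{-3u/2},&u>1,\end{cases}
\qquad
\mathcal S=[0,\bar u^{-1/2}]\times[\sqrt{\bar u},\sqrt{\bar u}+1].
\]

\begin{lemma}\label{bounds}
The following hold uniformly in $u\ge0$.
\begin{itemize}
\item[(i)] $\int_0^\infty B^2A_1^{-1}\dd b\lesssim\mathcal E(a)$ and $\int_0^\infty B_*^2A_1^{-1}\dd b\lesssim\bar u\,\mathcal E(a)$.
\item[(ii)] On $\mathcal S$ we have $B\asymp\sqrt{\bar u}\,e^{-u}g(b)$ and $A_0\lesssim A_1\asymp\sqrt{\bar u}\,e^{-\sqrt{\bar u}\,b}$. If $a,b\le\bar u^{-1/2}$, then $A_1\gtrsim\sqrt{\bar u}$.
\item[(iii)] $\kappa_{lj}(u)\asymp e^{-3u/2}$. Both $k_{lj}(a)$ and $\kappa_{lj}(u)$ are continuous in $u$ at $u=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Restricting the integral in $A_1$ to $s\ge1-1/(2+b^2)$, and bounding the integral in $B$ directly, we get
\begin{equation}\label{AB}
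A_1\gtrsim e^{-u}\Big[g(a+b)+\frac{u\,g(b)}{1+b^2}\Big],\qquad B\lesssim e^{-u}\big[(a+b)g(a+b)+u\min(a,1)g(b)\big].
\end{equation}
Hence
\begin{equation}\label{dom}
(B+B_*)^2/A_1\lesssim e^{-u}\big[(1+a+b)^2g(a+b)+u(1+b^2)g(b)\big].
\end{equation}
For $u\le1$ this gives (i), and (ii) is immediate.

Let $u>1$. By (\ref{dom}), the region $b>2\sqrt u$ contributes $O(u^{3/2}e^{-2u})=O(e^{-3u/2})$ to the integrals in (i). For $b\le2\sqrt u$ we use
\[
2u\int_0^1e^{-us}g_s(b)\dd s=\frac{\sqrt u}2e^{-\sqrt u\,b}\Big[\erfc\big(\tfrac b2-\sqrt u\big)-e^{2\sqrt u\,b}\erfc\big(\tfrac b2+\sqrt u\big)\Big].
\]
The bracket lies in $[1-\pi^{-1/2},2]$, because $\erfc(t)\le e^{-t^2}/(t\sqrt\pi)$ for $t>0$. Since also $u+b^2/4\ge\sqrt u\,b$, we have for $b\le2\sqrt u$ and all $a$
\[
A_1\asymp\sqrt u\,e^{-\sqrt u\,b},\qquad B\lesssim\big(\sqrt u+u\min(a,1)\big)e^{-u}g(b),\qquad B_*\lesssim ue^{-u}g(b).
\]
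Now (i) follows from $\int g(b)^2e^{\sqrt u\,b}\dd b\lesssim e^{u/2}$. Part (ii) follows as well, since $g(a\pm b)\asymp g(b)$ on $\mathcal S$.

The upper bound in (iii) comes from
\begin{equation}\label{intE}
\int_0^\infty e^{-\sqrt u\,a}\mathcal E(a)\dd a\lesssim e^{-3u/2}.
\end{equation}
For the lower bound, (ii) gives
\begin{equation}\label{onS}
\int_{\sqrt{\bar u}}^{\sqrt{\bar u}+1}\frac{B^2}{A_0+A_1}\dd b\asymp\sqrt{\bar u}\,e^{-3u/2}\qquad(a\le\bar u^{-1/2}).
\end{equation}
The continuity of $k_{lj}(a)$ follows from (\ref{dom}) by dominated convergence. So does that of $\kappa_{lj}$, because for $u\le1$ the region $a>a_0$ contributes $O(e^{-a_0}+\sqrt u)$.
\end{proof}

From (\ref{small}) and (\ref{AB}) we also have, for large $N$,
\begin{equation}\label{ratio}
B\lesssim RB_*\lesssim R^3A_1,\qquad A_1\ge e^{-R^2}\qquad(a\ge0,\ b<R).
\end{equation}
For the first inequality, note that $(a+b)g(a+b)\lesssim u\,g(b)$ when $a>2R$.

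\begin{proposition}\label{local}
Uniformly in $a\ge0$ and $0\le b<R$, with $x=\lfloor a\sqrt m\rfloor$ and $y=\lfloor b\sqrt m\rfloor$,
\begin{gather}
p(x,y)=\frac{A_0+A_1}{\sqrt m}(1+o(1)),\qquad p_+(x,y)=\frac{A_1}{\sqrt m}(1+o(1)),\label{loc1}\\
\Delta^{\bC}(x,y)=\frac1m\big[B\,\bZ+O(\eta B_*)\big].\label{loc2}
\end{gather}
\end{proposition}

The proof is in Appendix \ref{appA}. Together with (\ref{ratio}), the proposition gives
\begin{equation}\label{tiny}
\Delta^{\bC}(x,y)/p_+(x,y)=O(R^3/\sqrt m)=o(1)\qquad(y<R\sqrt m).
\end{equation}

\section{Asymptotic regime}\label{s4}

We now pass from one step to the whole sample. We repeatedly use a consequence of Lenglart's inequality \cite[Lemma I.3.30]{JS}: a martingale started at $0$ whose predictable quadratic variation is $O_P(b_N^2)$ is itself $O_P(b_N)$, and likewise for $o_P$. We also pass to subsequences freely when proving limits.

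Define the stochastic matrices
\[
\bG^{\bC}_{xy}=\frac{p_0\bI+p_+\bPi+\one_{y<R\sqrt m}\,\Delta^{\bC}}{p}\,(x,y).
\]
Let $\widetilde P_N^{\bC}$ be the following law. The levels $(x_i)$ are distributed as under $\PP^{\bC}$. Given the levels, $(J_i)$ is a Markov chain started from $l_0$ with transition matrices $\bG^{\bC}_{x_{i-1}x_i}$.

\begin{proposition}\label{compare}
Events whose probability tends to $0$ under $\QQ_0^{\bC}$ have the same property under $\QQ^{\bC}$, and likewise from $\QQ^{\bC}$ to $\PP^{\bC}$. Moreover, $d_{TV}(P_N^{\bC},\widetilde P_N^{\bC})\to0$.
\end{proposition}

\begin{proof}
Let $Y_t=\cN(t)/\sqrt N$. Applying the generator to $k^2/N$ gives $\frac{\mathrm d}{\mathrm dt}\EE Y_t^2\le c_1+(c_1-\xi)\EE Y_t^2$ under $\PP^{\bC}$. Hence $\EE Y_t^2\lesssim1/(1+\xi)$ on $[0,T]$. Since $s\log s-s+1\le(s-1)^2$, the relative entropies satisfy
\[
H(\PP^{\bC}|\QQ^{\bC})\le(\lambda+\mu)\int_0^T\EE Y_t^2\dd t\lesssim\frac1{1+\xi},\qquad H(\QQ^{\bC}|\QQ_0^{\bC})\le\lambda NT\Big(\frac\mu\lambda-1\Big)^2\lesssim1 .
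\]
The corresponding densities are therefore uniformly integrable, which proves the first claim.

The density $\Lambda=\mathrm d\PP^{\bC}/\mathrm d\QQ^{\bC}$ depends only on the times of births, deaths and catastrophes. Let $\Lambda^*$ be its conditional expectation given $(x_i)$. We claim that $\Lambda-\Lambda^*\to0$ in $L^1(\QQ^{\bC})$. If $\xi\to\infty$, then $\Lambda\to1$ in $L^1$ by Pinsker's inequality.

Suppose that $\xi$ is bounded. Under $\QQ^{\bC}$ we have $\sup_{t\le T}Y_t=O_P(1)$, and the time spent at level $0$ is $o_P(1)$. As long as the level stays below $N$,
\[
\log\Lambda=\sum_{\rm births}\log\Big(1-\frac{\cN(t-)}N\Big)+\sum_{\rm deaths}\log\Big(1+\frac{\cN(t-)}N\Big)+(\lambda-\mu)\int_0^T\cN(t)\dd t .
\]
Each logarithm equals $-\frac12(Y_t^2-Y_{t-}^2)+(1-Y_{t-}^2)/(2N)+O(Y_{t-}^3N^{-3/2})$. Summing, and replacing the jump counts by their compensators, we obtain
\begin{equation}\label{logL}
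\log\Lambda=-\frac{Y_T^2}2-\frac12\sum_{\rm catastrophes}Y_{t-}^2+\int_0^T\Big[\frac\alpha2(1-Y_t^2)+(\lambda-\mu)\sqrt N\,Y_t\Big]\dd t+o_P(1).
\end{equation}
With probability tending to $1$, the catastrophes fall in distinct sampling intervals before time $n\delta$. By Bernstein's inequality, also with probability tending to $1$, the oscillation of $Y$ is at most $\delta^{1/3}$ on every catastrophe-free interval of length at most $\delta$. So the sum in (\ref{logL}) is, up to $o_P(1)$, the sum of the squares of those sampled increments of $Y$ that exceed $\delta^{1/3}$ in modulus. The other terms are approximated using $Y_{n\delta}$ and Riemann sums. Thus $\Lambda$ is within $o_P(1)$ of a function of $(x_i)$, and uniform integrability proves the claim.

Under $\Lambda^*\cdot\QQ^{\bC}$ the sampled levels have the same law as under $\PP^{\bC}$, and the phases follow the matrices $\bG^{\bC}_{xy}$ without the indicator. Inserting the indicator matters only if some step contains a switch and ends at a level $\ge R\sqrt m$. This event has $\QQ^{\bC}$-probability $O(ne^{-c_1R^2})=o(1)$, and $\Lambda^*$ is uniformly integrable. The result follows.
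\end{proof}

The next proposition is a law of large numbers near the origin. Set
\[
M=\sqrt{N(1+\xi)/m}\asymp\sqrt n+n\sqrt u,\qquad\text{so that}\qquad I_N\asymp Me^{-3u/2}/m .
\]
Let $\rho(x)=(1-e^{-v_1})e^{-v_1x}$, where $v_1>0$ solves $2\cosh v_1=2+u/m$.

\begin{proposition}\label{lln}
The following hold under $\QQ_0^{\bPi}$, where $f=f_N$ is a function of the state.
\begin{itemize}
\item[(i)] $K(T)\asymp_P\sqrt{N(1+\xi)}$. If $\xi\to\infty$, then $K(T)=T\sqrt{\lambda N\xi}\,(1+o_P(1))$.
\item[(ii)] If $u\to0$ and $|f(x,l)|\lesssim e^{-x/\sqrt m}$, then, with $\bar f=m^{-1/2}\sum_{x,l}\pi_lf(x,l)$,
\[
\sum_{i<n}f(x_i,J_i)=\bar f\,K(T)/\sqrt m+o_P(M).
\]
\item[(iii)] If $\inf_Nu>0$, then $\sum_{i<n}f(x_i,J_i)=n\sum_{x,l}\rho(x)\pi_lf(x,l)+O_P(\sqrt n\sup|f|)$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{appB}. We apply the proposition to the one-step information
\[
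h^{\bC,\bC'}(x,l)=\sum_{y<R\sqrt m}\ \sum_{j\in D}\frac{\Delta^{\bC}_{lj}\,\Delta^{\bC'}_{lj}}{p_0\one_{l=j}+p_+\pi_j}\,(x,y).
\]

\begin{proposition}\label{info}
Under each of $\QQ_0^{\bPi}$, $\QQ^{\bPi}$ and $\PP^{\bPi}$, both sums
\[
\sum_{i<n}h^{\bC,\bC'}(x_i,J_i)\qquad\text{and}\qquad V_N^{\bC,\bC'}:=\sum_{i<n}\sum_l\pi_l\,h^{\bC,\bC'}(x_i,l)
\]
equal $m^{-3/2}K(T)\langle\bZ,\bZ'\rangle_u+o_P(I_N)$.
\end{proposition}

\begin{proof}
By Proposition \ref{compare} it suffices to work under $\QQ_0^{\bPi}$. Write $h=h^{\bC,\bC'}$, and write the sum over $y$ as $\sqrt m\int_0^R\mathrm db$. Proposition \ref{local} and Lemma \ref{bounds}(i) give, uniformly in $a$,
\begin{equation}\label{hk}
m\,h(\lfloor a\sqrt m\rfloor,l)=\sum_jZ_{lj}Z'_{lj}\,k_{lj}(a)+o(\mathcal E(a))=O(\mathcal E(a)).
\end{equation}
Here we used that, by (\ref{dom}), the region $b\ge R$ contributes $o(N^{-3})$ to $k_{lj}$, while $\mathcal E\ge N^{-3}$.

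Suppose that $u\to0$. By (\ref{hk}) we can write $mh=f+O(u)$ with $|f(x,l)|\lesssim e^{-x/\sqrt m}$. Dominated convergence and Lemma \ref{bounds}(iii) give $\bar f=\langle\bZ,\bZ'\rangle_u+o(1)$. Since $nu=o(M)$, the claim follows from Proposition \ref{lln}(i),(ii).

Suppose that $\inf u>0$, so that $\xi\to\infty$ and $K(T)/\sqrt m=n\sqrt u\,(1+o_P(1))$. The density $\sqrt m\,\rho(\lfloor a\sqrt m\rfloor)$ is within $O(\sqrt{u/m})$ of $\sqrt u\,e^{-\sqrt u\,a}$ in $L^1(\mathrm da)$, and $\sup\mathcal E\lesssim R^2e^{-3u/2}$. By (\ref{hk}) and (\ref{intE}),
\[
m\sum_{x,l}\rho(x)\pi_lh(x,l)=\sqrt u\,\big[\langle\bZ,\bZ'\rangle_u+o(e^{-3u/2})\big].
\]
Proposition \ref{lln}(iii) gives the claim, because $R^2=o(\sqrt n)$. Both arguments apply unchanged to the function $\sum_l\pi_lh(x,l)$.
\end{proof}

\begin{proposition}\label{profile}
If $I_N$ is bounded, then
\begin{equation}\label{TV}
d_{TV}\big(P_N^{\bC},P_N^{\bC'}\big)=\EE\,\erf\bigg(\|\bZ-\bZ'\|_{\xi\delta}\sqrt{\frac{K(T)}{8(\lambda N\delta)^{3/2}}}\bigg)+o(1),
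\end{equation}
where the expectation refers to the level process of the original model.
\end{proposition}

\begin{proof}
By Proposition \ref{compare} we may replace $P_N$ by $\widetilde P_N$. We have
\[
\frac{\mathrm d\widetilde P_N^{\bC}}{\mathrm d\widetilde P_N^{\bPi}}=\prod_{i=1}^n(1+\epsilon_i^{\bC}),\qquad \epsilon_i^{\bC}=\frac{\bG^{\bC}_{x_{i-1}x_i}(J_{i-1},J_i)}{\bG^{\bPi}_{x_{i-1}x_i}(J_{i-1},J_i)}-1,
\]
and $\epsilon_i^{\bC}=o(1)$ uniformly, by (\ref{tiny}). Let $\mathcal F_i$ be generated by all the sampled levels and by $J_0,\dots,J_i$. Under both $\widetilde P_N^{\bPi}$ and $\QQ^{\bPi}$, the $\epsilon_i^{\bC}$ are martingale differences for $(\mathcal F_i)$, with the same conditional covariances $\EE[\epsilon_i^{\bC}\epsilon_i^{\bC'}|\mathcal F_{i-1}]$.

Under $\QQ^{\bPi}$, given the sample up to step $i-1$, both $\epsilon_i^{\bC}\epsilon_i^{\bC'}$ and $\EE[\epsilon_i^{\bC}\epsilon_i^{\bC'}|\mathcal F_{i-1}]$ have mean $h^{\bC,\bC'}(x_{i-1},J_{i-1})$. Their second moments are at most $o(1)\,h^{\bC,\bC}(x_{i-1},J_{i-1})$, and these bounds sum to $o_P(1)$ by Proposition \ref{info}. Lenglart's inequality and Proposition \ref{info} give
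\begin{equation}\label{qv}
\sum_i\epsilon_i^{\bC}\epsilon_i^{\bC'}=V_N^{\bC,\bC'}+o_P(1),\qquad \sum_i\EE[\epsilon_i^{\bC}\epsilon_i^{\bC'}|\mathcal F_{i-1}]=V_N^{\bC,\bC'}+o_P(1).
\end{equation}
By Proposition \ref{compare}, these relations also hold under $\widetilde P_N^{\bPi}$.

Let $V_N$ be the $2\times2$ matrix of the quantities $V_N^{\cdot,\cdot}$ for the pair $\bC,\bC'$. It is tight and $\mathcal F_0$-measurable, and we may assume that it converges in law to a matrix $V$. A martingale with uniformly vanishing increments, whose predictable covariance converges in probability to a constant, is asymptotically centred normal with that covariance \cite[Corollary 3.1]{HH}. Applying this conditionally on $\mathcal F_0$, we find
\[
\Big(\sum_i\epsilon_i^{\bC},\ \sum_i\epsilon_i^{\bC'},\ V_N\Big)\ \Longrightarrow\ (W_1,W_2,V),
\]
where, given $V$, the vector $(W_1,W_2)$ is centred normal with covariance $V$.

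Expanding the logarithms and using (\ref{qv}), we see that the two likelihood ratios converge jointly in law to $e^{W_1-V_{11}/2}$ and $e^{W_2-V_{22}/2}$. These limits have mean $1$, so the ratios are uniformly integrable. Therefore
\[
d_{TV}\big(\widetilde P_N^{\bC},\widetilde P_N^{\bC'}\big)\to\tfrac12\EE\big|e^{W_1-V_{11}/2}-e^{W_2-V_{22}/2}\big|=\EE\,\erf\sqrt{(V_{11}-2V_{12}+V_{22})/8}.
\]
The last step is the formula for the distance between two Gaussian shifts. By Proposition \ref{info}, the right-hand side of (\ref{TV}) has the same limit.
\end{proof}

We next construct an estimator, which does not require knowledge of $\vec\pi$. With $(a,b)=(x,y)/\sqrt m$, let
\[
w(x,y)=\one_{\mathcal S}(a,b)\,\frac{B}{\sqrt m\,A_1},\qquad \chi(x,y)=\frac{p_+(x,y)}{p(x,y)},
\]
and let $w_i,\chi_i$ be the values of these functions at $(x_{i-1},x_i)$. For $l,j\in D$ and $k=1,2$, put
\[
S_k(l)=\sum_{i:\,J_{i-1}=l}\chi_iw_i^k,\qquad \tau_l=\frac{S_2(l)}{S_1(l)},\qquad \widehat G_{lj}=\frac1{S_1(l)}\sum_{i:\,J_{i-1}=l}w_i\big[\one_{J_i=j}-(1-\chi_i)\one_{l=j}\big],
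\]
and
\begin{equation}\label{est}
\widehat\pi_j=\frac{\sum_l\widehat G_{1l}\widehat G_{lj}/\tau_l}{\sum_l\widehat G_{1l}/\tau_l},\qquad \widehat Z_{lj}=\frac{\widehat G_{lj}-\widehat\pi_j}{\tau_l},\qquad \widehat\bC=\bI+\widehat\bPi-(\bI+\widehat\bZ)^{-1}.
\end{equation}
Here $\widehat\bPi$ has rows $(\widehat\pi_j)$, and we set $\widehat\bC=\bI$ if one of these expressions is undefined.

\begin{proposition}\label{consistent}
If $I_N\to\infty$, then $\widehat\bC\to\bC$ in $P_N^{\bC}$-probability for every irreducible $\bC$.
\end{proposition}

\begin{proof}
By Proposition \ref{compare} we may work under $\QQ^{\bC}$. By Lenglart's inequality, a sum of adapted $[0,1]$-valued variables is $\asymp_Pb_N$ whenever its compensator is $\asymp_Pb_N$ and $b_N\to\infty$.

Call a level \emph{low} if it is at most $\sqrt{m/\bar u}$. By Propositions \ref{lln} and \ref{compare}, the number of low observations is $\asymp_PM/\sqrt{\bar u}$. This statement involves only the levels, so it holds for every $\bC$. From a low level, the next observation is low and has a prescribed phase $l$ with probability $\gtrsim1$, by Lemma \ref{bounds}(ii), (\ref{loc1}) and (\ref{tiny}). Hence the number of low observations in each phase is also $\asymp_PM/\sqrt{\bar u}$.

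Let $e_k(x)=\sum_yp_+(x,y)w(x,y)^k$. This vanishes unless $x$ is low. For low $x$, Lemma \ref{bounds}(ii) and (\ref{loc1}) give $e_k(x)\asymp e_k(0)$, and (\ref{onS}) gives $e_2(0)\asymp\sqrt{\bar u}\,e^{-3u/2}/m$. Since $w=o(1)$ uniformly, $\tau:=e_2(0)/e_1(0)\to0$. Comparing $S_k(l)$ with its compensator, we obtain
\begin{equation}\label{Sk}
S_2(l)\asymp_PI_N,\qquad S_1(l)\asymp_PI_N/\tau,\qquad \tau_l\asymp_P\tau .
\end{equation}

On $\mathcal S$ we have $b<R$ and $B_*\lesssim\sqrt{\bar u}\,B$. Thus, by Proposition \ref{local},
\[
\bG^{\bC}_{xy}=(1-\chi)\bI+\chi\big[\bPi+w\,(\bZ+o(1))\big]\qquad\text{whenever }w(x,y)>0.
\]
The bracket is a stochastic matrix, so $\one_{J_i=j}$ has variance at most $\chi_i$ given $\mathcal F_{i-1}$. It follows that $S_1(l)(\widehat G_{lj}-\pi_j)$ equals $S_2(l)(Z_{lj}+o(1))$ plus a martingale with predictable variation at most $S_2(l)$. By (\ref{Sk}), this martingale is $O_P(\sqrt{I_N})=o_P(S_2(l))$. Therefore
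\[
\widehat G_{lj}=\pi_j+\tau_l\big(Z_{lj}+o_P(1)\big).
\]
In particular $\widehat G_{1l}\to\pi_l$. Since $\vec\pi\,\bZ=0$,
\[
\widehat\pi_j-\pi_j=\frac{\sum_l\widehat G_{1l}(Z_{lj}+o_P(1))}{\sum_l\widehat G_{1l}/\tau_l}=o_P(\tau).
\]
Hence $\widehat\bZ\to\bZ$ in probability, and (\ref{Z}) completes the proof.
\end{proof}

We can now state the main result, in which the mesh is arbitrary.

\begin{theorem}\label{main}
Fix $d\ge2$ and $T>0$, assume (\ref{H}), and let $\delta=\delta_N\in(0,T]$ be any sequence. Let $\bC\ne\bC'$ be irreducible stochastic matrices with the same invariant law, and let $I_N$ be given by (\ref{IN}).
\begin{itemize}
\item[(i)] Formula (\ref{TV}) holds. If $\xi\to\infty$, it reduces to
\[
d_{TV}\big(P_N^{\bC},P_N^{\bC'}\big)=\erf\bigg(\|\bZ-\bZ'\|_{\xi\delta}\sqrt{\frac{T\sqrt\xi}{8\lambda N\delta^{3/2}}}\bigg)+o(1).
\]
\item[(ii)] The distance tends to $0$ if and only if $I_N\to0$. It tends to $1$ if and only if $I_N\to\infty$.
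\item[(iii)] An estimator that is consistent for every irreducible switching matrix exists if and only if
\begin{equation}\label{threshold}
\delta\,e^{\xi\delta}=o\big((1+\xi)^{1/3}N^{-2/3}\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Replacing $\xi$ by $\max(\xi,1/N)$ changes the law of the process by at most $T/N$ in total variation. It changes $I_N$ and, by Lemma \ref{bounds}(iii), the norm in (\ref{TV}) by factors $1+o(1)$. So we may assume $\xi\ge1/N$.

Proposition \ref{lln}(i) does not involve $\delta$. Together with Proposition \ref{compare} and Lemma \ref{bounds}(iii), it shows that the argument of $\erf$ in (\ref{TV}) is $\asymp_P\sqrt{I_N}$. Here $\bZ\ne\bZ'$ by (\ref{Z}). In the range (\ref{range}), formula (\ref{TV}) therefore follows from Proposition \ref{profile} along subsequences where $I_N$ is bounded. Along subsequences where $I_N\to\infty$, both sides tend to $1$, by Proposition \ref{consistent}.

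The index $I_N$ decreases in $\delta$. By (\ref{H}), it tends to $\infty$ at $\delta=2\delta_0$ and to $0$ at $\delta=\delta_1/2$. If $\delta<\delta_0$, the sample contains the sample at mesh $\delta\lceil\delta_0/\delta\rceil\in[\delta_0,2\delta_0]$. Applying (\ref{est}) to this subsample gives a consistent estimator, and both sides of (\ref{TV}) tend to $1$. If $\delta>\delta_1$, the sample is contained in the sample at mesh $\delta/\lceil\delta/\delta_1\rceil\in[\delta_1/2,\delta_1]$, and both sides tend to $0$.

This proves (\ref{TV}) in all cases, and hence (ii). The second formula in (i) follows from Proposition \ref{lln}(i). Finally, (\ref{threshold}) is equivalent to $I_N\to\infty$, and we have constructed a consistent estimator in that case. Conversely, a consistent estimator forces the distance to tend to $1$, so $I_N\to\infty$ by (ii).
\end{proof}

\begin{corollary}
Let $\lambda,\mu$ satisfy (\ref{H}). There is a catastrophe rate satisfying (\ref{H}) for which the switching matrix can be consistently estimated if and only if $\delta=o(N^{-1/2})$. In that case $\xi=\sqrt N$ works.
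\end{corollary}

\begin{proof}
For all $\xi\ge0$ we have $I_N\lesssim1/(N\delta^2)$. If $\xi=\sqrt N$ and $\sqrt N\delta\to0$, then $I_N\sim(\sqrt N\delta)^{-3/2}\to\infty$.
\end{proof}

\begin{remark}
The critical mesh $\delta^*$, defined by $I_N=1$, behaves as follows:
\[
\begin{array}{c|c|c}
\xi=o(\sqrt N)&\xi\asymp\sqrt N&\xi/\sqrt N\to\infty\\ \hline
\rule{0pt}{6mm}\delta^*\sim(1+\xi)^{1/3}N^{-2/3}&\delta^*\asymp N^{-1/2}&\delta^*\sim\dfrac2{3\xi}\log\dfrac{\xi^2}N
\end{array}
\]
Catastrophes increase the number of switches, but they also make steps with few switches rare. In the last regime the transition is abrupt. For fixed $s\in(0,1)$, the distance in Theorem \ref{main} tends to $1$ at mesh $(1-s)\delta^*$ and to $0$ at mesh $(1+s)\delta^*$.
\end{remark}

\section{The diffusion approximation}

We now specialize to the scaling of \cite[Section 5]{DMS}. Let $\xi\ge0$ and $\gamma\in\mathbb R$ be fixed, and let
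\begin{equation}\label{scaling}
\lambda=\frac{\alpha+\gamma\epsilon}2,\qquad \mu=\frac{\alpha-\gamma\epsilon}2,\qquad N\epsilon^2\to\nu>0 .
\end{equation}
Let $\mathcal Z\ge0$ start at $0$, be reset to $0$ at rate $\xi$, and satisfy between resets
\[
\mathrm d\mathcal Z=(\gamma\nu-\alpha\mathcal Z)\dd t+\sqrt{\alpha\nu}\dd W+\mathrm dL .
\]
Here $W$ is a standard Brownian motion, and $L$ is the continuous nondecreasing process, with $L(0)=0$, that increases only when $\mathcal Z=0$. Although the limit does not distinguish $\bC$ from $\bC'$, its local time $L$ determines how well they can be distinguished in the finite model.

\begin{proposition}
Assume (\ref{scaling}), and let $N^{2/3}\delta\to c\in(0,\infty)$. For irreducible $\bC,\bC'$ with the same invariant law,
\begin{equation}\label{difflimit}
\lim_{N\to\infty}d_{TV}\big(P_N^{\bC},P_N^{\bC'}\big)=\EE\,\erf\bigg(\frac{\|\bZ-\bZ'\|_0\,\sqrt{L(T)}}{\nu^{1/4}(2\alpha c)^{3/4}}\bigg).
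\end{equation}
The coefficients of the norm (\ref{norm}) at $u=0$ are
\[
\kappa_{lj}(0)=\frac2{\pi_j\sqrt\pi}\quad(l\ne j),\qquad \kappa_{jj}(0)=\int_0^\infty\!\!\int_0^\infty\frac{(a+b)^2g(a+b)}{e^{ab}-1+2\pi_j}\dd a\dd b .
\]
\end{proposition}

\begin{proof}
Between catastrophes,
\[
\mathrm d(\epsilon\cN)=(\gamma N\epsilon^2-\alpha\epsilon\cN)\dd t+\mathrm dU_N+\mathrm dL_N,\qquad L_N(t)=\epsilon\mu N\int_0^t\one_{\cN(s)=0}\dd s .
\]
The martingale $U_N$ has jumps of size $\epsilon$, and its predictable variation tends to $\alpha\nu t$. So $U_N\Rightarrow\sqrt{\alpha\nu}\,W$, also conditionally on the catastrophe times. The process $L_N$ increases only when $\cN=0$. The Lipschitz continuity of the Skorokhod reflection map and Gronwall's lemma, applied between successive catastrophes, give $L_N(T)\Rightarrow L(T)$.

The martingale $\epsilon K-(\lambda/\mu)L_N$ has predictable variation $\epsilon(\lambda/\mu)L_N\to0$, so $\epsilon K(T)\Rightarrow L(T)$. Since $8\epsilon m^{3/2}\to\sqrt\nu\,(2\alpha c)^{3/2}$, Theorem \ref{main}(i) gives (\ref{difflimit}). The coefficients follow from (\ref{kappa}), using $g(a-b)=e^{ab}g(a+b)$ and $\int_0^\infty s^3g(s)\dd s=4/\sqrt\pi$.
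\end{proof}

\begin{example}
Two of the switching rules considered in \cite{DMS} have uniform invariant law. The uniform rule $\bC'=\bPi$ has $\bZ'=0$. The cyclic rule, $c_{l,l+1}=1$ with indices modulo $d$, has $\bZ=\sum_{k=1}^d\frac{d+1-2k}{2d}\,\bC^k$. Hence
\[
\|\bZ-\bZ'\|_0^2=\frac{(d-1)(d^2-2d+3)}{6d\sqrt\pi}+\frac{(d-1)^2}{4d^2}\,\kappa_{11}(0).
\]
Under (\ref{scaling}), the two rules can be told apart with vanishing error if $N^{2/3}\delta\to0$. If $N^{2/3}\delta\to\infty$, no test does asymptotically better than guessing, although one rule is deterministic and the other has no memory at all.
\end{example}

\section{Conclusions}

Under (\ref{H}), the part of the switching matrix that disappears in the diffusion approximation can be consistently estimated exactly when (\ref{threshold}) holds. It enters the sampled transitions through the matrix $\bZ$, and the information about it is proportional to the number of switches. Catastrophes can raise the critical mesh from the order $N^{-2/3}$ to the order $N^{-1/2}$, but no further.

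The impossibility statements remain true if $\lambda,\mu,\xi$ are unknown or if only the phases are observed, but our estimator uses both these parameters and the levels. We have not treated growing $d$ or $T$, a fixed difference $\lambda-\mu\ne0$, or catastrophe rates of order $N$.

\appendix
\section{Proof of Proposition \ref{local}}\label{appA}

In both appendices time is measured in units of $1/(\lambda N)$. The birth rate is then $1$, the death rate is $r=\mu/\lambda$, the catastrophe rate is $\zeta=u/m$, and a sampling step has length $m$. Note that $\sqrt m\,|r-1|=O(\sqrt\delta)$.

\paragraph{The Laplace transform.}
For a Laplace variable $s$, put $\theta=s+\zeta$ and write
\[
\theta=2\sqrt r\cosh v-1-r,\qquad \operatorname{Re}v>0,\qquad z=\sqrt r\,e^{-v},
\]
so that $\theta=(1-z)(r-z)/z$. Without catastrophes, $z$ is the transform at $\theta$ of the passage time from $1$ to $0$, and $(z/r)^y$ is the Green function from $1$ to $y\ge1$ of the walk killed at $0$. With catastrophes, the hitting time of $0$ from $x$ and the time between two switches have transforms
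\[
\psi_x=z^x+\frac\zeta\theta(1-z^x),\qquad \varphi=\frac{\psi_1}{1+s}.
\]
For $k,y\ge1$, the transform of $p_k(x,y)$ as a function of the step length is thus $\psi_x\varphi^{k-1}(z/r)^y/(1+s)$. For $y=0$ there is an extra factor $\varphi$. Let $\bC_0=\bC-\bPi$, so that $\bC_0^k=\bC^k-\bPi$ for $k\ge1$, and put
\[
F=\frac{\varphi^{\one_{y=0}}}{1+s}\,\bC_0(\bI-\varphi\bC_0)^{-1}.
\]
Summing over $k$ and inverting along a vertical line in $\operatorname{Re}s>0$, we get
\begin{equation}\label{inv}
me^u\Delta^{\bC}(x,y)=\mathcal J_0(x,y)+u\big[\mathcal J_1(0,y)-\mathcal J_1(x,y)\big],
\end{equation}
where
\[
\mathcal J_k(x,y)=\frac m{2\pi\mathrm i}\int e^{m\theta}z^x(z/r)^y(m\theta)^{-k}F\dd\theta,\qquad k=0,1.
\]

\paragraph{A region without poles.}
Let $\Omega=\{\operatorname{Re}\theta\ge-c_0,\ \operatorname{Re}v\ge m^{-1/2}\}$, with $c_0$ small. For large $N$, on $\Omega$ we have $\max(|z|,|z/r|)\le e^{-1/(2\sqrt m)}$. Hence $\theta\ne0$ and $(1-z)/\theta=z/(r-z)=O(\sqrt m\,|z|)$, which gives
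\begin{equation}\label{phi}
\varphi=\frac z{1+\theta}\big(1+O(u/\sqrt m)\big).
\end{equation}
If $|\theta|\ge2\sqrt{c_0}$, then $|1+\theta|^2\ge1+2c_0$. So $|\varphi|$ is at most a constant smaller than $1$, and $(\bI-\varphi\bC_0)^{-1}$ is bounded because the powers of $\bC_0$ are. If $|\theta|\le2\sqrt{c_0}$, then $|1-z||r-z|\le2\sqrt{c_0}$. So $\varphi$ is close to $1$, where $\bI-\varphi\bC_0$ is invertible.

Thus, for $c_0$ small enough, $F$ is analytic on $\Omega$ and $|F|\lesssim(1+|\theta|)^{-1}$. Since also $|z|\lesssim(1+|\theta|)^{-1}$, we have $z^x(z/r)^yF=O((1+|\theta|)^{-2})$ on $\Omega$.

\paragraph{Proof of (\ref{loc2}).}
Let $c=a+b$ and $c'=\min(c,3R)$. Consider the ellipse in the $\theta$-plane given by
\[
v=\omega/\sqrt m,\qquad \omega=1+c'/2+\mathrm it,\qquad |t|\le\pi\sqrt m .
\]
We move the contour, within $\Omega$, to the arc of this ellipse lying in $\operatorname{Re}\theta\ge-c_0$, continued by two vertical half-lines on $\operatorname{Re}\theta=-c_0$. The half-lines contribute $O(me^{-c_0m})=o(e^{-3R^2})$. On the arc,
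\[
m\operatorname{Re}\theta\le(1+c'/2)^2-c_1t^2+o(1),\qquad |z^x(z/r)^y|\lesssim e^{-c(1+c'/2-O(\sqrt\delta))},
\]
and moreover $|m\theta|\asymp|\omega|^2\ge1$ and $m|\mathrm d\theta|\lesssim|\omega|\dd t$. If $c>3R$, these bounds give $\mathcal J_k=O(e^{-2R^2})$.

If $c\le3R$, the integrand is $O(|\omega|e^{-c^2/4-c_1t^2})$, so the part $|t|>R$ contributes $O(\eta\,g(c))$. For $|t|\le R$, Taylor expansion and (\ref{phi}) give
\[
m\theta\approx\omega^2,\qquad z^x(z/r)^ye^{c\omega}\approx1,\qquad \frac m{2\omega}\frac{\mathrm d\theta}{\mathrm d\omega}\approx1,\qquad F\approx\bC_0(\bI-\bC_0)^{-1}=\bZ,
\]
each with error $O(R^4(m^{-1/2}+\sqrt\delta))$. By (\ref{small}),
\[
\mathcal J_k(x,y)=\frac{\bZ}{2\pi\mathrm i}\int_{\operatorname{Re}\omega=1+c/2}e^{\omega^2-c\omega}\,2\omega^{1-2k}\dd\omega+O(\eta\,g(c)).
\]
The coefficient of $\bZ$ is the inverse Laplace transform of $s^{-k}e^{-c\sqrt s}$ at time $1$. It equals $c\,g(c)$ for $k=0$ and $2\int_c^\infty g$ for $k=1$. Both values are $O(e^{-2R^2})$ when $c>3R$. Substituting in (\ref{inv}) proves (\ref{loc2}), since $(1+u)e^{-2R^2}\lesssim\eta\,u\,g(b)$ for $b<R$.

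For $x\ge1$, the same argument with $F=1/(1+s)$ applies to $p_0(x,0)$, whose transform is $\psi_x/(1+s)$. Also $p_0(0,0)=e^{-m}$. In view of (\ref{ratio}), this gives
\begin{equation}\label{p0}
p_0(x,0)=o(A_1/\sqrt m)\qquad(0\le b<m^{-1/2}).
\end{equation}

\paragraph{Proof of (\ref{loc1}).}
First let $r=1$. Let $q_t$ be the kernel of the walk on $\mathbb Z$ with unit rates, and let $\bar q_t(x,y)=q_t(x-y)+q_t(x+y+1)$ be that of the reflected walk. Conditioning on the last catastrophe shows that the level kernel at time $t$ is
\begin{equation}\label{Pt}
P_t(x,y)=e^{-\zeta t}\bar q_t(x,y)+\zeta\int_0^te^{-\zeta s}\bar q_s(0,y)\dd s .
\end{equation}
We have $p=P_m$, and $p_0(x,y)=e^{-u}[q_m(x-y)-q_m(x+y)]$ for $y\ge1$. Hence $p_+$ is obtained from (\ref{Pt}) by replacing $q_m(x-y)$ with $q_m(x+y)$. For $y=0$ this holds up to the error (\ref{p0}). All terms in these expressions are positive, so they can be estimated separately.

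The local limit theorem \cite[Section 2.5]{LL} states that
\[
q_t(k)=(4\pi t)^{-1/2}\exp\big(-k^2/4t+O(t^{-1/2}+|k|^3/t^2)\big)\qquad(|k|\le t).
\]
It gives the Gaussian terms of (\ref{loc1}) with relative error $o(1)$ whenever $m^{0.9}\le t\le m$ and $|k|\le3R\sqrt m$. For larger $|k|$, both $\sqrt m\,q_m(k)$ and its Gaussian counterpart are $O(e^{-2R^2})=o(A_1)$, since $q_m$ decreases in $|k|$.

For $t\le m^{0.9}$, exponential tilting gives $q_t(k)\lesssim t^{-1/2}e^{-|k|m^{-0.45}}$, and the Gaussian kernel obeys the same bound. These times contribute $O(u\,m^{-0.05}e^{-bm^{0.05}})$ to $\sqrt m\,p$, to $\sqrt m\,p_+$ and to $A_1$. This is $o(A_1)$, because $A_1\gtrsim u/R$ for $b\le1/R$ and $A_1\ge e^{-R^2}$ otherwise. This proves (\ref{loc1}) for $r=1$.

For general $r$, let $N^-$ be the number of deaths in $[0,m]$, and let $U=N^--\int_0^m\one_{\cN>0}\dd t$. The density with respect to the case $r=1$ is
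\[
\exp\big((r-1)U+O((r-1)^2N^-)\big).
\]
It equals $1+o(1)$ on the event $\{|U|\le R^2\sqrt m\}$. By Bernstein's inequality, the complement has probability $O(e^{-c_1R^4})=o(A_1/\sqrt m)$ under both laws. This completes the proof.\qed

\section{Proof of Proposition \ref{lln}}\label{appB}

Here $r=1$, and the horizon is $t_N=\lambda NT$. The formula $q_t(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2t(1-\cos\phi)}\cos k\phi\dd\phi$ gives
\[
q_t\lesssim t^{-1/2},\quad |q_t(k+1)-q_t(k)|\lesssim\frac1{1+t},\quad |\partial_tq_t|\lesssim t^{-3/2},\quad \int_0^\infty|q_t(0)-q_t(k)|\dd t=\frac{|k|}2 .
\]
The stationary law is $\rho(x)\pi_l$, and $\rho(0)\sim\sqrt\zeta$. From (\ref{Pt}),
\begin{equation}\label{Pbounds}
P_t(x,y)\lesssim t^{-1/2}+\sqrt\zeta,\qquad P_t(x,0)=\rho(0)+O(t^{-1/2}e^{-\zeta t}).
\end{equation}

(i) Let $\Theta$ be the time spent at level $0$ up to $t_N$. By (\ref{Pbounds}), $\EE\Theta\lesssim\sqrt{N(1+\xi)}$. Since $\Theta$ is the compensator of $K(T)$, we have $\EE(K(T)-\Theta)^2=\EE\Theta$. It therefore suffices to treat $\Theta$.

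Removing the catastrophes can only raise the level. For the reflected walk without catastrophes, the time at $0$ divided by $\sqrt{t_N}$ converges to a half-normal law. This settles the case of bounded $\xi$.

If $\xi\to\infty$, then by (\ref{Pbounds}) the mean time at $0$ over a period $t$ is $\rho(0)t+O(\zeta^{-1/2})$, uniformly in the starting point. Moreover $\zeta^{-1/2}=o(\rho(0)t_N)$. The Markov property gives $\EE\Theta\sim\rho(0)t_N$ and $\EE\Theta^2\sim(\rho(0)t_N)^2$. Since $\rho(0)t_N\sim T\sqrt{\lambda N\xi}$, part (i) follows.

(ii) We first show that, for $m\le t\le t'\le t+m$, the kernel of the full process satisfies
\begin{equation}\label{flat}
\big|P_t((x,l),(y,j))-\pi_jP_{t'}(x,0)\big|\lesssim(y+\sqrt m)(t^{-1}+\zeta).
\end{equation}
The switching matrix is $\bPi$, so $|P_t((x,l),(y,j))-\pi_jP_t(x,y)|$ is at most the probability of being at $y$ at time $t$ with no switch. For $y\ge1$ this is at most $q_t(x-y)-q_t(x+y)\lesssim y/t$. For $y=0$ it is $O(t^{-1}+\zeta)$, because the hitting time of $0$ from $x\ge1$ has density $O((1+s)^{-1}+\zeta)$ at $s$, and the holding time at $0$ is a standard exponential. Next, (\ref{Pt}) and the bounds on $q$ give
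\[
|P_t(x,y)-P_t(x,0)|\lesssim(1+y)(t^{-1}+\zeta),\qquad |\partial_tP_t(x,0)|\lesssim t^{-1/2}(t^{-1}+\zeta).
\]
These estimates prove (\ref{flat}).

Let $\Theta_i$ be the time spent at $0$ in $[im,(i+1)m]$, and put $U_i=f(x_i,J_i)-\bar f\,\Theta_i/\sqrt m$. By (\ref{Pbounds}),
\[
\EE|f(x_i,J_i)|+\EE\Theta_i/\sqrt m\lesssim(i+1)^{-1/2}+\sqrt u,
\]
and the Markov property gives $\EE\Theta_i^2\lesssim\sqrt m\,\EE\Theta_i$. Hence $\sum_{i<n}\EE(|U_i|+U_i^2)\lesssim M$.

For $k\ge2$, take $t=(k-1)m$ in (\ref{flat}), sum against $f(y,j)$, and average over $t'$. This shows that the conditional mean of $U_{i+k}$, given the path up to time $(i+1)m$, is $O(1/k+u)$. Therefore
\[
\EE\Big(\sum_{i<n}U_i\Big)^2\lesssim M(\log n+nu)=o(M^2).
\]
Finally, $K(T)-\sum_{i<n}\Theta_i=O_P\big((\sqrt m\,M)^{1/2}+\sqrt m\big)=o_P(\sqrt m\,M)$. This proves (ii).

(iii) Run two copies of the process with the same catastrophe times. They can be coupled so that their levels agree from the first catastrophe on, and their phases agree from the following switch on. They then coalesce within one sampling step with probability at least $(1-e^{-u/2})(1-e^{-m/2})$, which is bounded away from $0$. The sampled chain thus converges to $\rho(x)\pi_l$ geometrically fast, uniformly in $N$ and in the starting state. So the centred sum in (iii) has second moment $O(n\sup|f|^2)$.\qed

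\end{document}
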